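# On the Limits of Distribution-Free Clustering Impossibility in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koepke and Clarke showed, under moment conditions on the noise, that a cost function compares two fixed partitions of $n$ points no better than a fair coin when the dimension $D$ grows and the signal is weak. This paper determines how far the moment conditions can be removed when the noise entries are i.i.d. We single out the *matched* pairs of partitions, which include all pairs of partitions into $K$ clusters of equal size. For a matched pair, any cost that is additive over dimensions and clusters, and any noise law, the difference in costs on pure noise is within Kolmogorov distance $Cn^6/\sqrt D$ of its own negative. The constant $C$ is absolute, and the order $D^{-1/2}$ cannot be improved. For squared error we classify all pairs of distinct partitions with the same number of clusters: the number of moments that impossibility requires is exactly 0, 2 or 4, and it can be read from the contingency table of the pair. It is 0 only for matched pairs.

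**Key Words:** Clustering impossibility, high dimensions, heavy tails, uniform limit theorems, concentration function

**Running Title:** Clustering Impossibility Without Moments

## 1 INTRODUCTION

When most features of a data set are noise, the fact that one clustering costs less than another may mean nothing. Koepke and Clarke [1] made this precise in the model

$$\mathbf Y=\mathbf x+\boldsymbol\varepsilon, \tag{1}$$

where the $n$ columns of the $D\times n$ matrix $\mathbf Y$ are the data points, $\mathbf x$ is non-random and $\boldsymbol\varepsilon$ is noise. For two fixed partitions $\mathcal P,\mathcal Q$ of the points, they studied

$$\xi_D=\Pr\big(\mathsf{cost}(\mathbf Y,\mathcal P)\le \mathsf{cost}(\mathbf Y,\mathcal Q)\big) \tag{2}$$

as $D\to\infty$ with $n$ fixed. Their impossibility theorems conclude that $\xi_D\to1/2$ for weak signals. For squared error they assume four moments, and six to obtain the rate $D^{-1/2}$. For other costs they assume a square integrable envelope and Lindeberg and VC conditions.

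These hypotheses serve a central limit theorem. The conclusion, however, needs only that the difference in costs be nearly symmetric, not that it be nearly normal. We ask how much of the hypotheses is necessary, taking the entries of $\boldsymbol\varepsilon$ to be i.i.d. with law $F$.

The answer depends on the partitions. For each point, record the size $a$ of its cluster in $\mathcal P$, the size $b$ of its cluster in $\mathcal Q$, and the size $c$ of the intersection of the two. Call the pair *matched* if exchanging $a$ and $b$ leaves this list of triples unchanged up to order. Our main result, Theorem 3.3, says that for a matched pair and any additive cost, the difference $S_D$ of the costs on pure noise satisfies

$$\sup_z\big|\Pr(S_D\le z)-\Pr(-S_D\le z)\big|\le \frac{Cn^6}{\sqrt D}. \tag{3}$$

Nothing is assumed about $F$, and $C$ depends on neither $F$ nor the cost.

Two further results show where improvement stops. Theorem 4.1 shows that the order $D^{-1/2}$ is attained. Theorem 5.1 finds, for squared error, the exact moment needed by each pair of distinct partitions with the same number of clusters. For every such pair that is not matched, it constructs a mean-zero noise law under which $\xi_D\not\to1/2$ although there is no signal at all.

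For a matched pair the two costs have the same law. This does not give (3), since the difference of two dependent, identically distributed variables can be skewed. Nor is there a normal or stable limit to appeal to for general $F$. Instead we expand the law of the cost difference in one dimension, with one factor for each cluster. Matching makes the terms of order at most two symmetric. The remaining terms are controlled by an inequality for third differences of convolution powers that holds for every law on the line.

Other work in this regime restricts the noise or the cost. The geometric representation of [2] assumes bounded fourth moments. The methods of [3] rely on laws of large numbers for coordinatewise dissimilarities, and the recent analysis of Lloyd's algorithm in [4] uses Gaussian noise. For regularly varying tails, sums of squares and cross products have stable limits, with transitions at two and four moments [5]. We know of no earlier bound for cost comparisons that is uniform over noise laws, and no earlier classification of the pairs that admit one.

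The closest work in method is that of Arak and Zaitsev [6]; see also [7, 8]. Without moment conditions, they approximate convolution powers by infinitely divisible laws and compare successive powers of symmetric laws. Here approximate symmetry is itself the conclusion. We borrow two of Arak's ideas: a concentrated sum has summands near a set with few generators, and scales should be grouped by the value of the concentration function. We combine these with the use of entropy increments to bound the effect of a shift, which comes from random walks on groups [9, 10]. Measuring the non-additive part of a symmetric statistic by second differences is familiar from [11].

Section 2 gives the setting. Section 3 proves (3) and adds informative components. Section 4 shows that the rate is sharp, and Section 5 gives the classification for squared error. Two proofs are deferred to the Appendix.

## 2 FORMAL SETTING

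A partition is a collection of disjoint non-empty clusters with union $\{1,\dots,n\}$. We write $\mathbf Y_d$ for row $d$ of $\mathbf Y$, and $\mathbf Y_{d,P}$ for its entries in the cluster $P$. The letter $C$ denotes absolute constants.

**Definition 2.1.** *A cost is additive if*

$$\mathsf{cost}(\mathbf Y,\mathcal P)=\sum_{d=1}^D\sum_{P\in\mathcal P}f_{|P|}(\mathbf Y_{d,P}),$$

*where each $f_a:\mathbb R^a\to\mathbb R$ is Borel and symmetric in its arguments.*

The $L^{r,s}$ costs of [1] have $f_a(y)=\min_t\|y-t\mathbf 1\|_r^s$. Squared error is the case $r=s=2$.

### 2.1 Pairs of Partitions

**Definition 2.2.** *If $i\in P\in\mathcal P$ and $i\in Q\in\mathcal Q$, the type of $i$ is $(a_i,b_i,c_i)=(|P|,|Q|,|P\cap Q|)$. The pair $\mathcal P,\mathcal Q$ is matched if, for all $a,b,c$, there are as many points of type $(a,b,c)$ as of type $(b,a,c)$.*

Any two partitions into $K$ clusters of equal size are matched. If some permutation of the points exchanges $\mathcal P$ and $\mathcal Q$, the left side of (3) is zero. This covers all matched pairs with $K=2$, so the content of (3) lies in $K\ge3$.

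**Lemma 2.3.** *In a matched pair, $\mathcal P$ and $\mathcal Q$ have the same multiset of cluster sizes. The number of pairs $(P,Q)\in\mathcal P\times\mathcal Q$ with $(|P|,|Q|,|P\cap Q|)=(a,b,c)$ is symmetric in $a$ and $b$, for every $c\ge0$.*

*Proof.* Equally many points have $a_i=a$ and $b_i=a$, which gives the first claim. For $c\ge1$ the number of pairs is the number of points of type $(a,b,c)$ divided by $c$. The case $c=0$ follows by subtraction. □

**Definition 2.4.** *Let $\beta_i=1/b_i-1/a_i$. The critical moment of the pair is*

$$p^*=\begin{cases}0&\text{if the pair is matched},\\ 2&\text{if it is not matched but the multiset }\{\beta_i\}\text{ is symmetric about }0,\\ 4&\text{otherwise.}\end{cases}$$

For example, $\{123|45|67\}$ and $\{12|346|57\}$ have $p^*=2$, while $\{1|234\}$ and $\{12|34\}$ have $p^*=4$.

### 2.2 Noise

Let $\varepsilon_1,\dots,\varepsilon_n$ be i.i.d. with law $F$. The difference in costs on one noise dimension is

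$$X=\sum_{P\in\mathcal P}f_{|P|}(\varepsilon_P)-\sum_{Q\in\mathcal Q}f_{|Q|}(\varepsilon_Q).$$

Let $\mu$ be the law of $X$ and $\check\mu$ that of $-X$. Products of measures are convolutions, so $S_D$ has law $\mu^D$. Primes on random variables denote independent copies, $\zeta$ is an independent standard normal variable, and $\gamma_t$ is the law of $t\zeta$.

For a signed measure $\nu$, let $\|\nu\|$ be its total variation norm and $|\nu|_K=\sup_z|\nu(-\infty,z]|$. Then $|\nu\nu_1|_K\le\|\nu\|\,|\nu_1|_K$. We put $\Delta_v=\delta_v-\delta_0$.

The concentration function $\operatorname{conc}(\mu,t)=\sup_x\mu[x,x+t]$ does not increase under convolution, and $\operatorname{conc}(\mu,u)\le\lceil u/t\rceil\operatorname{conc}(\mu,t)$ for $u,t>0$. Esseen's inequality [12] states that, for any real variable $X$ with law $\mu$,

$$\operatorname{conc}(\mu^m,t)\le\frac{C}{\sqrt{m\,T_X(t)}},\qquad T_X(t)=\mathrm E\min\{(X-X')^2/t^2,1\}. \tag{4}$$

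In particular, for non-degenerate $X$ and all $t\ge0$,

$$\operatorname{conc}(\mu^D,t)\le C_X(1+t)/\sqrt D. \tag{5}$$

In place of moments we use *gauges*. A gauge is a bounded, continuous, even, subadditive function $w:\mathbb R\to[0,\infty)$ with $w(0)=0$. Given a gauge, write

$$[V]=(\mathrm E\,w(V)^2)^{1/2},\qquad \eta=[X-X'].$$

The quantity $[V]$ depends only on the law of $V$ and obeys the triangle inequality. Two copies of $X$, however coupled, differ by at most $2\eta$ in this sense, as is seen by comparing each with an independent third copy. So if a superscript $(i)$ means that $\varepsilon_i$ is replaced by $\varepsilon_i'$, then

$$[X-X^{(i)}]\le2\eta,\qquad [X-X^{(i)}-X^{(j)}+X^{(ij)}]\le4\eta. \tag{6}$$

## 3 AN IMPOSSIBILITY THEOREM WITHOUT MOMENTS

### 3.1 Behavior on Pure Noise

The proof has two ingredients. The first says that every convolution power is as smooth, to third order, as a normal law would be, once shifts are measured in a suitable gauge.

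**Theorem 3.1.** *Let $X$ be any real random variable, with law $\mu$. For every integer $m\ge1$ and every $\tau>0$ there is a gauge $w$ with $\mathrm E\,w(X-X')^2\le C/m$ and*

$$\big|\Delta_{v_1}\Delta_{v_2}\Delta_{v_3}\,\mu^{4m}\gamma_\tau^3\big|_K\le w(v_1)w(v_2)w(v_3)\qquad\text{for all }v_1,v_2,v_3\in\mathbb R.$$

*Proof.* See Appendices A.1 and A.2. □

The costs of single clusters can be much larger than $X$, because a term of the form $\sum_i g(\varepsilon_i)$ cancels between the partitions. The second ingredient removes such terms, without assuming that any expectation exists.

**Lemma 3.2.** *Suppose $\mathcal P$ and $\mathcal Q$ have the same multiset of cluster sizes and no common cluster. For any gauge there are symmetric Borel functions $\tilde f_a$ that define the same variable $X$ as the $f_a$ and satisfy*

$$\sum_{P\in\mathcal P}[\tilde f_{|P|}(\varepsilon_P)]+\sum_{Q\in\mathcal Q}[\tilde f_{|Q|}(\varepsilon_Q)]\le48n^2\eta .$$

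*Proof.* All arguments of $f_a$ below are i.i.d. with law $F$, and $a$ ranges over the cluster sizes that occur.

*Step 1: second differences.* For $a\ge2$ and a list $z$ of $a-2$ entries, let

$$H_a=f_a(x,y,z)-f_a(x',y,z)-f_a(x,y',z)+f_a(x',y',z).$$

Only clusters containing both $i$ and $j$ contribute to the second difference in (6). If a cluster of size $a$ contains two points separated by the other partition, then $[H_a]\le4\eta$.

Otherwise the cluster lies strictly inside a cluster of the other partition, say of size $b$. That larger cluster does contain two separated points, so $[H_b]\le4\eta$. Applying (6) to two points of the smaller cluster bounds the difference of a copy of $H_a$ and a copy of $H_b$ by $4\eta$. In both cases $[H_a]\le8\eta$.

*Step 2: first differences.* Take auxiliary variables $z_1,\dots,z_{n-1}$ and put $g_a(x)=f_a(x,z_1,\dots,z_{a-1})$. Let $y$ be a further list of $a-1$ entries. Replacing them one at a time by the $z_j$ gives

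$$\big[f_a(x,y)-f_a(x',y)-g_a(x)+g_a(x')\big]\le8(a-1)\eta. \tag{7}$$

Join two sizes $a,b$ by an edge if some point has $(a_i,b_i)=(a,b)$. The first bound in (6) at that point, with (7) for both sizes, gives

$$[(g_a-g_b)(x)-(g_a-g_b)(x')]\le8(a+b)\eta .$$

Choose a root in each component of this graph, and let $a^*$ be the root for $a$. The distinct sizes sum to at most $n$. Adding along a simple path therefore gives

$$[(g_a-g_{a^*})(x)-(g_a-g_{a^*})(x')]\le16n\eta. \tag{8}$$

*Step 3: recentering.* With further auxiliary variables $x_1',\dots,x_n'$, define

$$\tilde f_a(x_1,\dots,x_a)=f_a(x_1,\dots,x_a)-f_a(x_1',\dots,x_a')-\sum_{i\le a}\big(g_{a^*}(x_i)-g_{a^*}(x_i')\big).$$

For any values of the auxiliary variables, these functions are symmetric and define the same $X$. Indeed, the terms in $\varepsilon_i$ that were added cancel because $a_i^*=b_i^*$. The added constants cancel because the multisets of sizes agree.

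Change $x_i'$ to $x_i$ one coordinate at a time and use (7) and (8). This gives $[\tilde f_a]\le24an\eta$, where the expectation includes the auxiliary variables. The sum over the clusters of both partitions is at most $48n^2\eta$. By Jensen's inequality, the same bound holds conditionally on some fixed values of the auxiliary variables. □

We can now prove the main result.

**Theorem 3.3.** *For every matched pair, every additive cost, every law $F$ of the i.i.d. noise and every $D\ge1$,*

$$|\mu^D-\check\mu^D|_K\le Cn^6/\sqrt D .$$

*In particular, when $\mathbf x=0$,*

$$|\xi_D-\tfrac12|\le Cn^6/\sqrt D+\tfrac12\Pr(S_D=0).$$

The last term accounts for ties. By (5) it is $O(D^{-1/2})$ whenever $X$ is non-degenerate.

*Proof.* Common clusters do not contribute to $X$, and deleting them leaves a matched pair. So assume there are none. We may also assume $D\ge9$. Put $m=\lfloor(D-1)/8\rfloor\ge D/16$ and fix $\tau>0$. Take the gauge of Theorem 3.1, so that $\eta\le C/\sqrt m$, and apply Lemma 3.2.

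Index the clusters of both partitions by $e$, in any order. Let $V_e$ be $\tilde f_{|P|}(\varepsilon_P)$ for a cluster $P$ of $\mathcal P$, and $-\tilde f_{|Q|}(\varepsilon_Q)$ for a cluster $Q$ of $\mathcal Q$. Then $\delta_X=\prod_e(\delta_0+\Delta_{V_e})$. Expand the product, and group the terms with three or more factors by their first three:

$$\mu=\delta_0+\sum_e\mathrm E\Delta_{V_e}+\sum_{e_1<e_2}\mathrm E\Delta_{V_{e_1}}\Delta_{V_{e_2}}+\sum_{e_1<e_2<e_3}\mathrm E\,\Delta_{V_{e_1}}\Delta_{V_{e_2}}\Delta_{V_{e_3}}\prod_{e>e_3}\delta_{V_e}. \tag{9}$$

The same formula with every $V_e$ negated gives $\check\mu$.

We claim that the terms of order at most two have the same total in both formulas. Consider first a term with one cluster, or with two clusters of the same partition. It depends only on the sizes and on the sign. Negation exchanges the totals of such terms from $\mathcal P$ and from $\mathcal Q$, since the sizes agree.

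A term with one cluster from each partition has the form

$$M(a,b,c)=\mathrm E\,\Delta_{\tilde f_a(\varepsilon_P)}\Delta_{-\tilde f_b(\varepsilon_Q)},\qquad (a,b,c)=(|P|,|Q|,|P\cap Q|).$$

Negation turns it into $M(b,a,c)$. By Lemma 2.3 the total is unchanged, which proves the claim.

Among any three clusters, two belong to the same partition, so their variables $V_e$ are independent. The Cauchy–Schwarz inequality then gives

$$\mathrm E\,w(V_{e_1})w(V_{e_2})w(V_{e_3})\le[V_{e_1}][V_{e_2}][V_{e_3}].$$

Translations do not change $|\cdot|_K$. Applying Theorem 3.1 to the last sum in (9), and to its counterpart for $\check\mu$, we obtain

$$\big|(\mu-\check\mu)\mu^{4m}\gamma_\tau^3\big|_K\le2\Big(\sum_e[V_e]\Big)^3\le Cn^6m^{-3/2}.$$

By exchanging $\mathcal P$ and $\mathcal Q$, the same bound holds with $\check\mu^{4m}$ in place of $\mu^{4m}$. Finally,

$$\mu^D-\check\mu^D=\sum_{j=0}^{D-1}(\mu-\check\mu)\,\mu^j\check\mu^{D-1-j},$$

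and in each term one exponent is at least $4m$. Hence $|(\mu^D-\check\mu^D)\gamma_\tau^3|_K\le Cn^6/\sqrt D$. Letting $\tau\to0$ gives the bound at common continuity points of the two distribution functions, and right continuity gives it everywhere. The second assertion is the case $z=0$. □

The proof never uses that the $\varepsilon_i$ are real. A "dimension" may therefore be a block of dependent features. Also, if the dimensions fall into groups of sizes $D_g$, each with its own noise law, then replacing one group at a time gives the bound $Cn^6\sum_gD_g^{-1/2}$.

### 3.2 Informative Components

Write $\mathsf{cost}(\mathbf Y,\mathcal P)-\mathsf{cost}(\mathbf Y,\mathcal Q)=S_D+R$, so that $R$ is the effect of the signal. For any pair of partitions and any $t\ge0$,

$$|\xi_D-\Pr(S_D\le0)|\le\Pr(|R|>t)+\operatorname{conc}(\mu^D,2t). \tag{10}$$

This gives moment-free counterparts of Corollary 3.4 and Theorem 6.5A of [1].

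**Corollary 3.4.** *Let $\mathcal P\ne\mathcal Q$ be matched, and let the noise be i.i.d.*

A. *Suppose the cost is additive, $X$ is non-degenerate, and $\mathbf x$ has finitely many non-zero rows that do not change with $D$. Then $\xi_D\to1/2$.*

B. *For the $L^{r,1}$ cost with $1\le r\le\infty$, and any non-degenerate $F$, there is a constant $C'$ not depending on $\mathbf x$ or $D$ such that*

$$|\xi_D-\tfrac12|\le C'\,\frac{1+\mathsf{cost}(\mathbf x,\mathcal P)+\mathsf{cost}(\mathbf x,\mathcal Q)}{\sqrt D}.$$

*Proof.* Use Theorem 3.3, (5) and (10). In A the variable $R$ does not depend on $D$ for large $D$, and we take $t=D^{1/4}$.

In B each $f_a$ is a seminorm, so $|R|\le t$ for $t=\mathsf{cost}(\mathbf x,\mathcal P)+\mathsf{cost}(\mathbf x,\mathcal Q)$. It remains to see that $X$ is non-degenerate. It is a continuous function of the noise and vanishes on constant vectors. Some cluster of $\mathcal P$ is not a union of clusters of $\mathcal Q$. Placing one support point of $F$ on that cluster and another elsewhere makes $X$ negative. □

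## 4 CONVERGENCE RATES

The order $D^{-1/2}$ is attained both for squared error and for clusters of equal size. We make no claim that the factor $n^6$ is optimal.

**Theorem 4.1.** *In each of the following cases the pair is matched, ties have probability zero, and on pure noise $\sqrt D(\xi_D-1/2)$ has a positive limit.*

A. *The cost is squared error, $\mathcal P=\{1|2|34|56\}$, $\mathcal Q=\{12|3|45|6\}$, and the noise is $\chi^2_2-2$.*

B. *The noise is standard normal, $f_4(y)=\sum_{i<j}y_iy_j+y_1y_2y_3y_4$, and both partitions have four clusters of size four, with*

$$\big(|P_k\cap Q_l|\big)_{k,l}=\begin{pmatrix}2&2&0&0\\1&1&1&1\\1&0&2&1\\0&1&1&2\end{pmatrix}.$$

*Proof.* Matching is immediate from Definition 2.2. In both cases $X$ has mean zero, a density and all moments. The one-term Edgeworth expansion [13, XVI.4] gives

$$\xi_D=\frac12+\frac{\mathrm EX^3}{6(\mathrm EX^2)^{3/2}\sqrt{2\pi D}}+o(D^{-1/2}).$$

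So it suffices to show $\mathrm EX^3>0$.

In A, let $\sigma^2=\mathrm E\varepsilon_1^2$ and $U_{ij}=(\varepsilon_i-\varepsilon_j)^2-2\sigma^2$. Then $2X=U_{34}+U_{56}-U_{45}-U_{12}$. In the expected cube, all terms but one vanish by independence or cancel by exchangeability:

$$\mathrm E(2X)^3=-6\,\mathrm E\,U_{34}U_{45}U_{56}=-6\,\mathrm E(\varepsilon_4^2-\sigma^2)(\varepsilon_5^2-\sigma^2)U_{45}=12(\mathrm E\varepsilon_1^3)^2>0.$$

In B, write $X=W_1-W_2$ for the difference of the two costs. They have the same law, so $\mathrm EX^3=3(\mathrm EW_1W_2^2-\mathrm EW_1^2W_2)$. Terms involving only two clusters $P,Q$ cancel on exchanging $P\setminus Q$ with $Q\setminus P$. A term with three distinct clusters equals 1 if one of them meets each of the other two in two points, and is 0 otherwise. Only the first row of the table gives such a term, and it occurs in two orders. Hence $\mathrm EX^3=6$. □

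## 5 THE CRITICAL MOMENT FOR SQUARED ERROR COST

Now let the cost be squared error, and let $\mathcal P\ne\mathcal Q$ have the same number of clusters. Then $X=\varepsilon^T\mathbf B\varepsilon$, where $\mathbf B=\Pi_{\mathcal Q}-\Pi_{\mathcal P}$ and $\Pi_{\mathcal P}$ is the projection that averages within the clusters of $\mathcal P$. We have

$$\mathbf B\mathbf 1=0,\qquad \operatorname{trace}\mathbf B=0,\qquad\|\mathbf B\|_{\rm op}\le1,\qquad B_{ii}=\beta_i.$$

If $i$ has type $(a,b,c)$, the off-diagonal part of row $i$ consists of zeros together with

$$c-1\text{ entries }\beta_i,\qquad a-c\text{ entries }-1/a,\qquad b-c\text{ entries }1/b. \tag{11}$$

Since $\mathcal P\neq\mathcal Q$, some off-diagonal entry is non-zero.

Let $I_D$ be the number of non-zero rows of $\mathbf x$. We consider signals with

$$I_D+\sum_d\|\mathbf x_d\|_2^2=o(D),\qquad\sum_d\mathbf x_d^T\mathbf B\mathbf x_d=o(\sqrt D). \tag{12}$$

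The second condition is the one in [1, Theorem 3.2].

**Theorem 5.1.** *Let the cost be squared error, let $\mathcal P\ne\mathcal Q$ have the same number of clusters, and let the noise be i.i.d. with law $F$.*

A. *If $F$ is non-degenerate, $\mathrm E|\varepsilon_1|^{p^*}<\infty$ and (12) holds, then $\xi_D\to1/2$. For $p^*=0$ there is no moment condition.*

B. *If $p^*\in\{2,4\}$, there is a mean-zero $F$ with $\mathrm E|\varepsilon_1|^p<\infty$ for all $0<p<p^*$ such that $\xi_D\not\to1/2$ when $\mathbf x=0$.*

### 5.1 Sufficiency

**Lemma 5.2.** *In the setting of Theorem 5.1, let $F$ be any non-degenerate law. Then $X$ is non-degenerate, and (12) implies $\xi_D-\Pr(S_D\le0)\to0$.*

*Proof.* See Appendix A.3. □

*Proof of Theorem 5.1A.* By the lemma we may take $\mathbf x=0$. For $p^*=0$, apply Theorem 3.3. If $\mathrm E\varepsilon_1^4<\infty$, then $X$ has mean zero and finite positive variance, and the central limit theorem applies as in [1].

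There remains the case $p^*=2$ with finite variance and infinite fourth moment. Since $\mathbf B\mathbf 1=0$, we may center the noise. The off-diagonal part of $S_D$ then has mean zero and variance $O(D)$. The diagonal part $\sum_i\beta_i\sum_d\varepsilon_{di}^2$ is exactly symmetric, because the inner sums are i.i.d. and $\{\beta_i\}$ is symmetric.

The pair is not matched, so some $\beta_i\ne0$. By (4), for fixed $t>0$ the diagonal part falls in any given interval of length $t\sqrt D$ with probability at most

$$C\Big(\mathrm E\min\{\beta_i^2(\varepsilon_1^2-\varepsilon_1'^2)^2/t^2,\;D\}\Big)^{-1/2}.$$

This tends to zero, because the fourth moment is infinite. So with probability tending to one the diagonal part is non-zero and determines the sign of $S_D$. □

### 5.2 Construction of Counterexamples

*Proof of Theorem 5.1B.* Write $p=p^*$. We first let the noise depend on $D$, and then pass to a single law.

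*Step 1: rare outliers.* Fix a non-degenerate law $F_0$ with finite support, a finite measure $\rho$ with finite support in $(0,\infty)$, and $s>0$. Let $\sigma^2>0$ be the variance of $X$ under $F_0$. For large $D$, put

$$A=(\sigma\sqrt D/s)^{2/p},\qquad F_0^{(D)}=\Big(1-\frac{\|\rho\|}D\Big)F_0+\frac1D\sum_u\rho\{u\}\,\delta_{Au}.$$

Call the entries drawn from the second term outliers. Their relative sizes and columns $(u_k,i_k)$ converge in law to a Poisson process, with intensity $\rho$ times counting measure on $\{1,\dots,n\}$. With probability tending to one they lie in distinct rows.

A row with the outlier $Au$ in column $i$ contributes $A^2u^2\beta_i+2AuL_i+O(1)$ to $S_D$. Here $L_i=\sum_{j\ne i}B_{ij}\varepsilon_j$, with the $\varepsilon_j$ drawn from $F_0$. The sum of the other rows, divided by $A^{p/2}$, converges in law to an independent $s\zeta$. Put

$$U=\sum_ku_k^2\beta_{i_k},\qquad V=2\sum_ku_kL_{i_k}^{(k)},$$

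using independent noise for each $k$. Then $\mathrm E\operatorname{sign}S_D$ converges to

$$\Theta(F_0,\rho,s)=\begin{cases}\mathrm E\operatorname{sign}(U+s\zeta),&p=4,\\ \mathrm E\,\mathbf 1_{\{U=0\}}\operatorname{sign}(V+s\zeta),&p=2.\end{cases}$$

For $p=2$ we used that $A^2U$ dominates when $U\ne0$, and that $U$ is symmetric.

*Step 2: $\Theta$ is not identically zero.* Suppose that it is. For a fixed support of $\rho$, the function $e^{n\|\rho\|}\Theta$ is an entire power series in the masses $\rho\{u\}$, so all its coefficients vanish. We also use the following fact. If a finitely supported measure $\nu$ satisfies

$$\int\mathrm E\operatorname{sign}(v+s\zeta)\,\nu(dv)=0\quad\text{for all }s>0,$$

then $\nu$ is symmetric. Indeed, expanding in powers of $1/s$ shows that all its odd moments vanish.

For $p=4$, take $\rho$ supported on $\{1\}$. The linear coefficient is $\sum_i\mathrm E\operatorname{sign}(\beta_i+s\zeta)$. So $\{\beta_i\}$ is symmetric, a contradiction.

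For $p=2$, take $\rho$ supported on three distinct points $u_1=1,u_2,u_3$, and consider the coefficient of $\rho\{u_1\}\rho\{u_2\}\rho\{u_3\}$. A symmetric measure has a real Fourier transform. Thus, if $\varphi$ is the characteristic function of $F_0$,

$$\sum_{\substack{i_1,i_2,i_3\\ \sum_ku_k^2\beta_{i_k}=0}}\ \prod_{k=1}^3\prod_{j\ne i_k}\varphi(u_kB_{i_kj})\quad\text{is real.} \tag{13}$$

Statement (13) extends to every function $\varphi$ with $\varphi(0)=1$ and $\varphi(-t)=\overline{\varphi(t)}$. To see this, write $\varphi(t)=1+\sum_h\pi_h(e^{\mathrm itx_h}-1)$ with finitely many $x_h\neq0$. The imaginary part of the sum is a polynomial in the $\pi_h$. It vanishes for small positive $\pi_h$, hence for all real $\pi_h$. By linear independence of characters, these functions take any prescribed conjugate-symmetric values on the finitely many non-zero arguments involved.

Now fix a non-zero value $\beta$ of $|\beta_i|$. Let $\beta_-$ and $\beta_+$ be the smallest and largest such values, and let $E=\{\pm B_{ij}:i\ne j\}\setminus\{0\}$. Choose $(u_2^2,u_3^2)$ on the open segment

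$$u_2^2\beta_++u_3^2\beta_-=\beta .$$

For all but finitely many points of the segment, the following both hold:

- The sets $E$, $u_2E$ and $u_3E$ are pairwise disjoint.
- Each triple $(\beta_{i_1},\beta_{i_2},\beta_{i_3})$ in (13) equals $\lambda(\beta,-\beta_+,-\beta_-)$ for some $\lambda$.

The extremality of $\beta_+$ and $\beta_-$ forces $\lambda\in\{0,1,-1\}$.

Set $\varphi=1$ on $u_2E\cup u_3E$. The terms with $\lambda=0$ are real, since by (11) a row with $a=b$ has equally many entries $1/a$ and $-1/a$. Because $\{\beta_i\}$ is symmetric, every $i_1$ with $|\beta_{i_1}|=\beta$ occurs in the same positive number of the other terms. Hence

$$\sum_{i:\,|\beta_i|=\beta}\ \prod_{j\ne i}\varphi(B_{ij})=\sum_{i:\,|\beta_i|=\beta}\ \prod_{j\ne i}\varphi(-B_{ij})$$

for all complex values of $\varphi(t)$, $0<t\in E$. Distinct monomials in these values and their conjugates are linearly independent. So the collection of off-diagonal rows with $|\beta_i|=\beta$, each viewed as a multiset, is invariant under negation.

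Such a row determines its type. Its sum is $-\beta_i$. If $\beta_i>0$, then $a>b\ge c$, the negative entries give $a$ and $c$, and $\beta_i$ gives $b$. The case $\beta_i<0$ is similar. By (11), negation takes type $(a,b,c)$ to type $(b,a,c)$. Since $\beta$ was arbitrary and types with $a=b$ impose no condition, the pair is matched. This is a contradiction.

*Step 3: a single noise law.* We superpose outliers at widely separated scales, as in the classical construction of universal laws [13, XVII.9]. Fix $F_0,\rho,s$ with $\theta=|\Theta(F_0,\rho,s)|>0$. Coupling the Poisson number of entries that enter $V$ shows that $\Theta$ is continuous in its first argument in total variation. Choose $\delta>0$ so that all laws within distance $\delta$ of $F_0$ are non-degenerate and have $|\Theta|>\theta/2$.

Put $D_0=1$ and define $F_j=F_{j-1}^{(D_j)}$ recursively, with outlier scale $A_j$. At each stage $A_j^p/D_j$ does not depend on the choice of $D_j$. So by Step 1 we can take $D_j>D_{j-1}$ so large that $A_j\ge1$ and

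$$|\mathrm E_{F_j}\operatorname{sign}S_{D_j}|>\frac\theta2,\qquad\|F_j-F_{j-1}\|\le\frac{2^{-j}\delta}{D_{j-1}},\qquad\frac{A_j^{p-1/j}}{D_j}\le2^{-j}.$$

The $F_j$ converge in total variation to a non-degenerate law $F$, and $nD_j\|F-F_j\|\to0$. Hence $\liminf_j|\mathrm E_F\operatorname{sign}S_{D_j}|\ge\theta/2$. Ties have vanishing probability by (5), so $\xi_D\not\to1/2$.

The third inequality shows that $F$ has all moments of order below $p$. In particular it has a mean, and centering it does not change $S_D$. □

The construction also shows why some uniformity across dimensions is needed. For $p=4$, the laws $F_0^{(D)}$ have bounded fourth moments. Use the centered $F_0^{(D_j)}$ for $D_{j-1}<d\le D_j$, with $D_j$ growing fast enough. This is a noise generating sequence in the sense of [1, Definition 2.5], and $\xi_D\not\to1/2$. When the noise law varies with $d$, bounded fourth moments alone are therefore insufficient. (Theorem 3.2 of [1] also assumes a rank hypothesis, Condition F. As printed, its determinant has repeated columns, so that hypothesis is never met.)

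## A APPENDIX: ADDITIONAL PROOFS

### A.1 A smoothing lemma

**Lemma A.1.** *Let $X$ have any law $\mu$ on $\mathbb R$, let $m\ge1$ and $\tau>0$, and put $q=\operatorname{conc}(\mu^m,\tau)$. Then*

$$\mathrm E\,\|\Delta_{X-X'}\,\mu^m\gamma_\tau\|^2\le C\,\frac{\log^2(2/q)}m .$$

*Proof.* Put $\ell=\log(2/q)$, $N=\lceil\log_2(4/q^2)\rceil$ and $\alpha=4\ell/m$. The left side is at most 4, so we may assume $\alpha\le1/12$.

*Step 1: few generators.* This step is a form of Arak's inverse principle [6, Chapter II]. For $u\in\mathbb R^N$ let

$$\Gamma(u)=\Big\{\sum_lk_lu_l:\ k_l\in\{-1,0,1\}\Big\}+[-\tau,\tau].$$

We claim that $\Pr(X-X'\notin\Gamma(u))\le\alpha$ for some $u$.

Suppose not, and let $W_1,\dots,W_m$ be independent copies of $X-X'$. Scan $|W_1|,\dots,|W_m|$ in order. Keep a value if fewer than $N$ have been kept and it lies outside $\Gamma$ of the values already kept, padded with zeros. The number $\kappa$ of kept values stochastically dominates $\min\{N,\mathrm{Bin}(m,\alpha)\}$.

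Given the $|W_i|$, the signs may be taken independent and uniform. Two different choices of signs on the kept values give sums more than $2\tau$ apart, as one sees from the last position where they differ. Therefore

$$q^2\le\Pr\Big(\Big|\sum_iW_i\Big|\le\tau\Big)\le\mathrm E\,2^{-\kappa}\le2^{-N}+e^{-m\alpha/2}\le q^2/2 .$$

This contradiction proves the claim. Fix such a $u$ and write $\Gamma=\Gamma(u)$.

*Step 2: the regular part.* Let $T=T_X(\tau)$, so that $mT\le C/q^2$ by (4). By Markov's inequality applied to $X'$, there is an $x_0$ with

$$\Pr(X-x_0\notin\Gamma)\le3\alpha\le\tfrac14,\qquad\mathrm E\min\{(X-x_0)^2/\tau^2,1\}\le3T.$$

Let $\nu$ be the law of $X$ given $X-x_0\in\Gamma$. Represent each $x\in x_0+\Gamma$ measurably as

$$x=x_0+\sum_lk_l(x)u_l+r(x),\qquad k_l(x)\in\{-1,0,1\},\quad|r(x)|\le\tau,$$

with all $k_l(x)=0$ when $|x-x_0|\le\tau$. Under $\nu$ we then have $\mathrm Ek_l^2\le4T$ and $\mathrm Er^2\le4\tau^2T$.

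*Step 3: entropy.* Let $h_j$ be the differential entropy of $\nu^j\gamma_\tau$, which is finite, and let $J=\lceil m/2\rceil$. Up to a constant, a sum of $J$ draws from $\nu$ is $\sum_lM_lu_l+R_0$. The $M_l$ are integers of variance at most $4JT$, and $R_0$ has variance at most $4J\tau^2T$.

We use three standard facts [14]. Adding a discrete variable, possibly dependent, raises differential entropy by at most its Shannon entropy. The normal law maximizes entropy at given variance. An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. Together with subadditivity of entropy, these give

$$h_J-h_0\le\frac N2\log\Big(2\pi e\big(4JT+\tfrac1{12}\big)\Big)+\frac12\log(1+4JT)\le C\ell^2.$$

If $V$ has law $\nu$, then $h_{j+1}-h_j$ is the expected Kullback–Leibler divergence of $\delta_V\nu^j\gamma_\tau$ from $\nu^{j+1}\gamma_\tau$. Pinsker's inequality and the triangle inequality give

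$$\mathrm E\|\Delta_{V-V'}\nu^j\gamma_\tau\|^2\le8(h_{j+1}-h_j).$$

The left side does not increase with $j$. Summing over $j<J$ yields

$$\mathrm E\|\Delta_{V-V'}\nu^J\gamma_\tau\|^2\le C\ell^2/m.$$

*Step 4: return to $\mu$.* By Hoeffding's inequality, at least $J$ of $m$ draws from $\mu$ lie in $x_0+\Gamma$, except with probability $e^{-m/8}$. Conditioning on which draws these are gives, for every $v$,

$$\|\Delta_v\mu^m\gamma_\tau\|\le\|\Delta_v\nu^J\gamma_\tau\|+2e^{-m/8}.$$

Both $X$ and $X'$ lie in $x_0+\Gamma$ except with probability $6\alpha$. The expectation in the lemma is therefore at most $24\alpha+C\ell^2/m+8e^{-m/4}\le C\ell^2/m$. □

### A.2 Proof of Theorem 3.1

Write $q(t)=\operatorname{conc}(\mu^m,t)$. We define scales $t_k$, starting from $t_0=\tau$, and put $q_k=q(t_k)$. While $q_k\le1/4$, let $t_{k+1}$ be the smallest of $2t_k,4t_k,\dots$ at which $q$ is at least $2q_k$. Since $q(2t)\le2q(t)$,

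$$2q_k\le q_{k+1}\le4q_k.$$

The process stops at an index $L$ with $q_L>1/4$.

Let $\lambda_L=\delta_0$. For $k<L$ let $\lambda_k=\delta_0-\gamma_{s_k}$, where $s_k^2=3(t_{k+1}^2-t_k^2)$. Telescoping gives

$$\gamma_\tau^3=\sum_{k=0}^L\gamma_{t_k}^3\lambda_k .$$

For $k<L$,

$$|\mu^m\lambda_k|_K\le\mathrm E\,q(s_k|\zeta|)\le(1+\sqrt3\,\mathrm E|\zeta|)\,q_{k+1}\le12q_k .$$

The bound $12q_k$ also holds for $k=L$, since $q_L>1/4$.

Each function $w_k(v)=\|\Delta_v\mu^m\gamma_{t_k}\|$ is a gauge. In the $k$-th term of the telescoping sum, attach one factor $\mu^m\gamma_{t_k}$ to each $\Delta_{v_i}$, and attach the fourth factor $\mu^m$ to $\lambda_k$. This gives

$$\big|\Delta_{v_1}\Delta_{v_2}\Delta_{v_3}\mu^{4m}\gamma_\tau^3\big|_K\le\sum_k12q_k\,w_k(v_1)w_k(v_2)w_k(v_3)\le w(v_1)w(v_2)w(v_3)$$

for the gauge $w=\sum_k(12q_k)^{1/3}w_k$. By Minkowski's inequality and Lemma A.1,

$$\big(\mathrm E\,w(X-X')^2\big)^{1/2}\le\frac C{\sqrt m}\sum_kq_k^{1/3}\log(2/q_k)\le\frac C{\sqrt m}\sum_kq_k^{1/6}\le\frac C{\sqrt m},$$

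because $q_k\le2^{k-L}$. □

### A.3 Proof of Lemma 5.2

Choose $i\ne j$ with $B_{ij}\ne0$. The second difference in (6) is $2B_{ij}(\varepsilon_i-\varepsilon_i')(\varepsilon_j-\varepsilon_j')$. Pick $\delta\in(0,1]$ with $\Pr(|2B_{ij}(\varepsilon_j-\varepsilon_j')|\ge\delta)\ge\delta$. Applying (6) with the gauge $\min\{|v|/t,1\}$ gives

$$16\,T_X(t)\ge\delta^3\,T_\varepsilon(t)\quad\text{for all }t>0, \tag{14}$$

where $T_\varepsilon$ is the function in (4) for one noise entry. In particular $X$ is non-degenerate.

The effect of the signal is

$$R=\sum_d\mathbf x_d^T\mathbf B\mathbf x_d+R_1,\qquad R_1=2\sum_{d,i}(\mathbf B\mathbf x_d)_i\,\varepsilon_{di}.$$

Let $M=1+I_D+\sum_d\|\mathbf x_d\|_2^2$, which is $o(D)$. The function $T_\varepsilon$ is positive and continuous, and tends to zero at infinity. So for large $D$ there is a $t$ with $T_\varepsilon(t)=(DM)^{-1/2}$. Choose $x_0$ with $\mathrm E\min\{(\varepsilon_1-x_0)^2/t^2,1\}\le T_\varepsilon(t)$.

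In $R_1$, replace each $\varepsilon_{di}$ by $(\varepsilon_{di}-x_0)\mathbf 1_{\{|\varepsilon_{di}-x_0|\le t\}}$. The coefficients in each row sum to zero. So the new sum has mean zero, and it differs from $R_1$ with probability at most $nI_DT_\varepsilon(t)$. Its variance is at most $4t^2T_\varepsilon(t)\sum_d\|\mathbf x_d\|_2^2$. By Chebyshev's inequality,

$$\Pr(|R_1|>t)\le(n+4)M\,T_\varepsilon(t)=(n+4)\sqrt{M/D}\to0.$$

On the other hand $DT_\varepsilon(t)\to\infty$, so $\operatorname{conc}(\mu^D,t)\to0$ by (4) and (14). By (5) and (12), the concentration of $\mu^D$ at scale $|\sum_d\mathbf x_d^T\mathbf B\mathbf x_d|$ also tends to zero. Applying (10) at the sum of these two scales completes the proof. □
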